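# First-order regret under partial observability: check the sensor!

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when first-order regret bounds are possible in partially observable reinforcement learning. Every finite sensor falls into one of four explicit classes. Over $n$ episodes with optimal total cost at most $L$, the minimax regret for systems observed through two copies of the sensor is $\sqrt L$, $\min\{L^{2/3},\sqrt n\}$, $\sqrt n$ or $n$ according to its class, up to factors polynomial in the problem size and $\log n$. In particular, some tractable problems admit no small-cost improvement under any algorithm. We also show that ordinary noisy sensors allow a learner to benefit from small costs but not from small rewards.

## 1 Introduction

A first-order, or small-cost, regret bound replaces the number of episodes $n$ by the total cost $L_\star$ of an optimal policy:

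$$
R_n\le \sqrt{L_\star\Gamma_n}+\Gamma_n .
$$

Such a bound improves on $\sqrt n$ only if the complexity $\Gamma_n$ is small. Bakhtiari et al. (2025) showed that earlier analyses hide an exponentially large factor in $\Gamma_n$, which cancels the gain. For generalised linear bandits, they showed that a localised analysis removes this factor from the leading term.

Is the cancellation always an artefact of the analysis? That is, if a reinforcement learning problem admits $\sqrt n$ regret with polynomial constants, must it admit first-order regret with polynomial constants? We answer this for partially observable Markov decision processes (POMDPs). The answer depends on the sensor through which the state is observed.

| Sensor (Definition 1) | Optimal total cost $\le L$ | Optimal total reward $\le L$ |
|---|---|---|
| anchored | $\sqrt L$ | $\sqrt L$ |
| locally revealing, not anchored | $\min\{L^{2/3},\sqrt n\}$ | $\min\{L,\sqrt n\}$ |
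| revealing, not locally revealing | $\sqrt n$ | $\min\{L,\sqrt n\}$ |

The remaining sensors are not revealing, and force linear regret even when the optimal cost is zero. Our contributions are these:

1. *Classification.* We prove the rates in the table, with upper and lower bounds, for every sensor.
2. *Local revealing.* We identify the condition under which regret can be sublinear in $L_\star$. The same condition characterises first-order sample complexity.
3. *Unavoidable cancellation.* When the condition fails, every algorithm can be made to suffer regret $n^{1/2-o(1)}$ on problems of size $n^{o(1)}$ with $L_\star\le1$.
4. *Costs versus rewards.* For the binary symmetric channel, among others, regret can be sublinear in the optimal cost but not in the optimal reward.

### 1.1 Related work

*Small-cost bounds.* Foster and Krishnamurthy (2021) obtained first-order regret for contextual bandits from the log-loss. Wang et al. (2023), Ayoub et al. (2024) and Bakhtiari et al. (2025) developed this approach for fully observed reinforcement learning, and Wagenmaker et al. (2022) gave small-reward bounds. Upper bounds of order $L_\star^{2/3}$ appear in online learning with graph feedback (Lykouris et al., 2018). We know of no earlier first-order upper or lower bound for revealing POMDPs.

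*Learning POMDPs.* Combination locks make general POMDPs intractable (Krishnamurthy et al., 2016; Jin et al., 2020). Liu et al. (2022) proved $\sqrt n$ regret for revealing POMDPs using optimistic maximum likelihood. Our algorithm is theirs with one addition. Chen et al. (2023) proved lower bounds for revealing POMDPs, including $n^{2/3}$ regret when the state is revealed only over several steps. Our lower bounds also hide a lock and charge for information about it, but the state is revealed in a single step.

*Side information.* Jafarnia-Jahromi et al. (2022) and Russo et al. (2025) study POMDPs with a known sensor. Lee et al. (2023) assume that the latent states are shown after each episode. We receive no such feedback, but recover the cost-weighted law of the latent path from observations.

*Partial monitoring.* Our classification is modelled on that of finite partial monitoring games (Bartók et al., 2014). There, local and global observability determine the exponent of $n$. Here, all revealing sensors share the same exponent of $n$ and differ in their dependence on $L_\star$.

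## 2 Background on POMDPs & sensors

A POMDP has $S$ states, $A$ actions, $O$ observations and horizon $H\ge2$. A model $M$ consists of an emission matrix $E(o\mid s)$ and of *dynamics*: an initial law $T_0$ and kernels $T_h(s'\mid s,a)$ for $1\le h<H$. At step $h$ the learner sees $o_h\sim E(\cdot\mid s_h)$ and chooses $a_h$. The trajectory $\tau=(o_1,a_1,\dots,o_H,a_H)$ incurs a known cost $c(\tau)\in[0,1]$. Its reward is $1-c(\tau)$.

Policies may be randomised and history-dependent. We write $P^\pi_M(\tau)$ for the law of the trajectory, $P_M^\pi(\tau,s)$ for its joint law with the latent path $s=s_{1:H}$, and $v_M^\pi$ for the expected cost. A subscript $\star$ denotes the true model. Over $n\ge2$ episodes,

$$
v^\star=\min_\pi v_\star^\pi,\qquad L_\star=nv^\star,\qquad R_n=\mathbb E\sum_{t=1}^n c(\tau^t)-L_\star .
$$

A *sensor* is a stochastic matrix $W(y\mid z)$ from a finite set $Z$ to a finite set $Y$, with no zero rows. The *support* of a signal $y$ is $\Sigma_y=\{z:W(y\mid z)>0\}$. We use the same terminology for emission matrices.

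**Definition 1.** A sensor $W$ is

1. *revealing* if its rows $W(y\mid\cdot)$ span $\mathbb R^Z$;
2. *locally revealing* if, for every $y$, the rows $W(y'\mid\cdot)$ with $\Sigma_{y'}\subseteq\Sigma_y$ span $\mathbb R^{\Sigma_y}$;
3. *$\alpha$-anchored* if $\alpha_z:=\sum_{y:\Sigma_y=\{z\}}W(y\mid z)\ge\alpha$ for every $z$, and *anchored* if this holds for some $\alpha>0$.

Anchored sensors are locally revealing, and locally revealing sensors are revealing. The first condition is that of Jin et al. (2020) and Liu et al. (2022). The third is the anchor-word condition of topic modelling (Arora et al., 2012). The second appears to be new.

**Example 1.** A sensor that shows the state with probability $1/2$, and otherwise shows a blank, is anchored.

**Example 2.** A sensor that shows a bit flipped with probability $1/4$ is locally revealing but not anchored. So is every revealing sensor with positive entries and $|Z|\ge2$.

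**Example 3.** Let $|Z|=3$, and let the sensor name, uniformly at random, one of the two states that the system is not in. This sensor is revealing but not locally revealing.

**Definition 2.** A *$W$-problem of size $m$* has states $(x,z',z)\in X\times Z^2$, with $|X|,A,H\le m$. The coordinate $x$ is observed exactly, while $z'$ and $z$ are observed through independent uses of $W$, so that $E=I\otimes W\otimes W$. The cost is a function of $(x_h,a_h)_{h\le H}$. The dynamics are arbitrary and unknown.

Random costs with unknown distributions can be recorded in $x$. Every $W$-problem satisfies the following assumption, which says that the cost does not depend on the sensor noise.

**Assumption 1.** The cost $c(\tau)$ is unchanged when an observation $o_h$ is replaced by one whose support intersects $\Sigma_{o_h}$.

## 3 Optimistic maximum likelihood with probes

Our upper bounds apply to general POMDPs in two settings:

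- **Anchored setting.** The emission matrix is unknown and $\alpha$-anchored, with $\alpha$ known.
- **Locally revealing setting.** The emission matrix is a known, locally revealing sensor, and Assumption 1 holds.

In the second setting, the learner occasionally withholds two observations from its policy so that they can serve as measurements of the state.

**Definition 3 (Probe).** Let $J(\cdot\mid o')$ be the uniform law on $\{o:\Sigma_o\supseteq\Sigma_{o'}\}$. The *probe* of a policy $\pi$ draws $j$ uniformly from $\{1,\dots,H-1\}$ and runs $\pi$, with one change. At each of the steps $j$ and $j+1$, on observing $o'$, it passes to $\pi$ a surrogate $o\sim J(\cdot\mid o')$ in place of $o'$.

For each observation $o$, define the matrix

$$
U_o(o',s)=\frac{J(o\mid o')E(o'\mid s)}{E(o\mid s)},\qquad s\in\Sigma_o .
$$

Up to positive row and column scalings, its nonzero rows are the rows of $E$ supported within $\Sigma_o$. Hence $E$ is locally revealing if and only if every $U_o$ is injective. In that case, fix $\Lambda\ge1$ such that

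$$
\Lambda^{-1}\|u\|_1\le\|U_ou\|_1\le\Lambda\|u\|_1\qquad\text{for all $o$ and all $u\in\mathbb R^{\Sigma_o}$}. \tag{1}
$$

Let $\iota=\log(4HSOn^2)$. The algorithm uses a finite net $\mathcal M$ of the models in the relevant setting, constructed in Appendix A.2. It satisfies $\log|\mathcal M|\le(HS^2A+SO)\iota$. Let $\beta=2\log(n|\mathcal M|)$, and let $\mathcal L_t(M)$ be the negative log-likelihood of the real observations, given the actions, in the first $t$ episodes.

> **Algorithm 1.** For each episode $t=1,\dots,n$:
>
> 1. Let $\mathcal M_t=\{M\in\mathcal M:\mathcal L_{t-1}(M)\le\min_{M'\in\mathcal M}\mathcal L_{t-1}(M')+\beta\}$.
> 2. Choose $M_t\in\mathcal M_t$ and $\pi_t$ to minimise $v_M^\pi$. Call the minimum $\hat v_t$.
> 3. With probability $p_t$ play the probe of $\pi_t$. Otherwise play $\pi_t$.

## 4 The classification & first-order regret bounds

Let $\mathfrak R_n(W,m,L)$ be the supremum, over $W$-problems of size $m$, of the minimax regret against dynamics with $L_\star\le L$. Throughout, $C$ denotes a universal constant and $C_W$ a constant depending only on $W$. Put $m_n=\exp(C_W\sqrt{\log n})=n^{o(1)}$.

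**Theorem 1 (Classification).** *For a sensor $W$ and $1\le L\le n$, let*

$$
\rho=\begin{cases}
\sqrt L&\text{if $W$ is anchored,}\\
\min\{L^{2/3},\sqrt n\}&\text{if $W$ is locally revealing but not anchored,}\\
\sqrt n&\text{if $W$ is revealing but not locally revealing,}\\
n&\text{if $W$ is not revealing.}
\end{cases}
$$

*Then, for all sufficiently large $n$, all $L\in[1,n]$ and all $m\ge2$,*

$$
\mathfrak R_n(W,m,L)\le C_W(m\log n)^C\rho\qquad\text{and}\qquad \mathfrak R_n(W,m_n,L)\ge\rho/m_n .
$$

*In particular, $\mathfrak R_n(W,m_n,L)=\rho\,n^{o(1)}$.*

The theorem is deduced in Appendix E from the three theorems below and the $\sqrt n$ bound of Liu et al. (2022).

**Remark 1.** The classification is unchanged if the two copies of $W$ are replaced by any larger fixed number. With one copy the upper bounds still hold, but we do not claim the lower bounds.

### 4.1 Regret upper bounds

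**Theorem 2 (Anchored sensors).** *In the anchored setting, Algorithm 1 with $p_t=0$ satisfies*

$$
R_n\le C\sqrt{\min\{L_\star,n-L_\star\}\,\Gamma_n}+C\Gamma_n,\qquad \Gamma_n=H^2AO^5\alpha^{-2}\beta\iota .
$$

**Theorem 3 (Locally revealing sensors).** *In the locally revealing setting, let $\Gamma'_n=H^7S^6A^3\Lambda^6\beta\iota^3$.*

1. *With $p_t=(1+\sum_{i\le t}\hat v_i)^{-1/3}$, Algorithm 1 satisfies*
$$
R_n\le C\Lambda^2\Big(\sqrt{\Gamma'_n}\,(1+L_\star)^{2/3}+\Gamma'_n(1+L_\star)^{1/3}\Big).
$$
2. *With $p_t=1$, a policy $\hat\pi$ drawn uniformly from $\pi_1,\dots,\pi_n$ satisfies*
$$
\mathbb E\,v_\star^{\hat\pi}-v^\star\le C\sqrt{v^\star\Gamma'_n/n}+C\Gamma'_n/n .
$$

The proofs are in Appendices B and C. Neither result requires knowledge of $L_\star$. We have not optimised the polynomials.

Theorem 2 uses that an anchored matrix has a nonnegative left inverse. This lets us carry out the observable-operator analysis of Liu et al. (2022) in Hellinger distance.

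Theorem 3 needs a different argument, because every left inverse may have negative entries. We view the probability of a latent path as a generalised linear model with the exponential link, whose parameters are the logarithms of the transition probabilities. Such models can have exponential eluder dimension (Bakhtiari et al., 2025). Here the curvature constant can be as large as $e^{H\iota}$, so even an additive dependence on it would be vacuous. However, optimism only requires control of *underestimated* costs, and convexity bounds these by a linear function of the parameters. Probes allow us to estimate that linear function.

### 4.2 Why the sensor matters: lower bounds

**Theorem 4.** *Let $W$ be a sensor, let $n$ be sufficiently large and let $1\le L\le n$. For each row below whose hypothesis holds, there is a $W$-problem of size $m_n$ with the following property. For every learner, some dynamics satisfying the constraint give the stated regret.*

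| | Hypothesis on $W$ | Constraint | $m_nR_n$ is at least |
|---|---|---|---|
| (a) | none | $L_\star\le L$ (alternatively, $n-L_\star\le L$) | $\sqrt L$ |
| (b) | not anchored | $L_\star\le L$ | $\min\{L^{2/3},\sqrt n\}$ |
| (c) | not anchored | $n-L_\star\le L$ | $\min\{L,\sqrt n\}$ |
| (d) | not locally revealing | $L_\star\le1$ | $\sqrt n$ |
| (e) | not revealing | $L_\star=0$ | $n$ |

The proof is in Appendix D. Rows (a) and (e) are classical and are included for completeness.

In the other rows, a combination lock is active with a small probability $\varepsilon$, and the remaining episodes mask it. Learning the key from the observations alone then takes about $\varepsilon^{-2}$ episodes. For rewards this is enough. For costs it is not, because an episode that fails identifies itself, and its observations can show where the wrong digit was entered.

We close this leak in two ways. In (b), the failed episodes are uninformative unless the learner takes actions that cost a little extra. In (d), every informative failure is masked by failures unrelated to the lock.

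### 4.3 Discussion in the small-reward & pure-exploration settings

**Corollary 1 (Small rewards).** *Let $W$ be revealing, and replace the constraint $L_\star\le L$ by $n-L_\star\le L$. Then Theorem 1 holds with $\rho=\sqrt L$ if $W$ is anchored, and with $\rho=\min\{L,\sqrt n\}$ otherwise.*

Every learner has regret at most the optimal total reward. So without anchors, a small optimal reward gives nothing beyond this trivial bound. For the sensor of Example 2 and $L=\sqrt n$, the regret exponent is $1/3$ for costs and $1/2$ for rewards.

**Corollary 2 (Sample complexity).** *A sensor $W$ is locally revealing if and only if, in every $W$-problem of size $m$, some learner can use $n$ episodes to return a policy with expected suboptimality at most*

$$
\operatorname{poly}(m,\log n)\Big(\sqrt{v^\star/n}+1/n\Big),
$$

*where the polynomial may depend on $W$.*

For locally revealing sensors, the exponent $2/3$ therefore arises only because exploration has a cost. When exploration is free, the usual first-order rate returns.

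## 5 Conclusion

Tractability does not imply first-order regret. Under partial observability, the square-root bound requires anchors, and any bound sublinear in the optimal cost requires a locally revealing sensor. Both conditions are also sufficient.

Theorem 3 assumes a known sensor, and we do not know whether this is necessary. Like that of Liu et al. (2022), our algorithm is not computationally efficient.

# Appendices

## A Hellinger distance, confidence sets & a potential lemma

### A.1 Elementary inequalities

For nonnegative vectors, write $\mathrm D(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The function $(\sqrt p-\sqrt q)^2$ is jointly convex and homogeneous, and hence subadditive. So a nonnegative matrix $N$ with column sums at most $a$ satisfies

$$
\mathrm D^2(NP,NQ)\le a\,\mathrm D^2(P,Q). \tag{2}
$$

We have $|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$. By Cauchy–Schwarz, any $[0,1]$-valued function $c$ therefore satisfies

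$$
\sum c\,|P-Q|\le2\Big(\sum cP\Big)^{1/2}\mathrm D(P,Q)+\mathrm D^2(P,Q). \tag{3}
$$

For $p\ge0$, let $\phi(p,x)=x^2/(p+|x|)$, with $\phi(0,0)=0$. As a function of $x$, this is even, convex and increasing on $[0,\infty)$. It satisfies $\phi(p,x)\le|x|$, and $\phi(p,\lambda x)\le\lambda^2\phi(p,x)$ for $\lambda\ge1$.

Let $r=\max\{p,q\}$. Then $(\sqrt p+\sqrt q)^2\in[r,4r]$ and $p+|q-p|\in[r,2r]$, which gives

$$
\tfrac14\phi(p,q-p)\le(\sqrt p-\sqrt q)^2\le2\phi(p,q-p). \tag{4}
$$

### A.2 The net and the confidence sets

Let $\xi=1/(Hn^2)$. In the locally revealing setting, first mix the initial law and each transition law with the uniform law, using weight $\xi/4$. All their entries are then at least $e^{-\iota}$.

In either setting, divide the range of each parameter into intervals of length $\xi/(2\max\{S,O\})$, and let $\mathcal M$ contain one model from every nonempty cell. There are at most $HS^2A+SO$ parameters, so $\log|\mathcal M|\le(HS^2A+SO)\iota$.

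Every model has a neighbour in $\mathcal M$ whose conditional laws are all within $\xi$ of its own in $\ell_1$. The two can be coupled so that each episode differs with probability at most $H\xi=n^{-2}$. Passing to the neighbour therefore changes $R_n$ by at most $2$, $L_\star$ by at most $1/n$, and the expected suboptimality of $\hat\pi$ by at most $2/n$. These changes are absorbed by the constants in Theorems 2 and 3. **We thus assume $M_\star\in\mathcal M$ when proving them.**

The *record* of an episode consists of its trajectory, whether it was a probe and, if so, $j$ and the two surrogates. Let $\mathrm D_i(M)$ be the distance between the laws of the $i$th record under $M$ and $M_\star$, given the past. The next lemma is standard (Zhang, 2006; Liu et al., 2022).

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $t\le n$,*

$$
M_\star\in\mathcal M_t,\qquad \hat v_t\le v^\star,\qquad\sum_{i<t}\mathrm D_i^2(M_t)\le2\beta .
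$$

*Proof.* The learner's randomisation cancels in likelihood ratios. The square root of the likelihood ratio of the $i$th record has conditional mean $1-\mathrm D_i^2(M)/2\le e^{-\mathrm D_i^2(M)/2}$. Hence

$$
\exp\tfrac12\Big(\sum_{i\le t}\mathrm D_i^2(M)-\mathcal L_t(M)+\mathcal L_t(M_\star)\Big)
$$

is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/n$,

$$
\sum_{i\le t}\mathrm D_i^2(M)\le\mathcal L_t(M)-\mathcal L_t(M_\star)+\beta\qquad\text{for all $t$ and all $M\in\mathcal M$}.
$$

The left side is nonnegative, which gives the first claim and hence the second. The third follows from the definition of $\mathcal M_t$. ∎

The complement of $\mathcal E$ contributes at most $1$ to the regret, and at most $1/n$ to the expected suboptimality of $\hat\pi$.

### A.3 A potential lemma for convex losses

The next lemma takes the place of an eluder dimension bound. Its proof uses a log-concave measure built from the sum of the losses, as Jambulapati et al. (2023) do for sparsification.

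**Lemma 2.** *Let $G_1,\dots,G_n:\mathbb R^d\to[0,\infty)$ be even and convex. Suppose that $G_t(w)\le b\|w\|_\infty$, and that $G_t(\lambda w)\le\lambda^2G_t(w)$ for $\lambda\ge1$. Suppose also that, for some $\gamma\ge bB>0$ and all $t$,*

$$
\|w_t\|_\infty\le B\qquad\text{and}\qquad\sum_{i<t}G_i(w_t)\le\gamma .
$$

*Then $\sum_{t\le n}G_t(w_t)\le60d^3\gamma\log(1+n)$.*

*Proof.* Let

$$
\Phi_t(w)=\frac{\|w\|_\infty}{B}+\frac1{2\gamma}\sum_{i\le t}G_i(w),\qquad I_t=\int e^{-\Phi_t},
$$

and let $\nu_t$ have density $e^{-\Phi_t}/I_t$. Since $\Phi_n\le(1+n)\Phi_0$, we have $I_n\ge(1+n)^{-d}I_0$. By Jensen's inequality,

$$
\log(I_{t-1}/I_t)=\log\mathbb E_{\nu_t}e^{G_t/(2\gamma)}\ge\mathbb E_{\nu_t}G_t/(2\gamma).
$$

Summing gives $\sum_t\mathbb E_{\nu_t}G_t\le2\gamma d\log(1+n)$.

Now let $\lambda=1/(d+1)$, $V\sim\nu_t$ and $V'=(1-\lambda)V+\lambda w_t$. We have $\Phi_t(w_t)\le2$, so convexity gives $\Phi_t(V')\le\Phi_t(V)+2\lambda$. The density of $V'$ is therefore at most $(1-\lambda)^{-d}e^{2\lambda}\le e^2$ times that of $\nu_t$. By symmetry, $\mathbb EV'=\lambda w_t$. Hence

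$$
G_t(w_t)\le\lambda^{-2}G_t(\mathbb EV')\le\lambda^{-2}\,\mathbb EG_t(V')\le e^2(d+1)^2\,\mathbb E_{\nu_t}G_t .
$$

Sum over $t$ and use $8e^2\le60$. ∎

## B Proof of the regret bound for anchored sensors, Theorem 2

Fix $M\in\mathcal M$ and a policy $\pi$. Let $\tau_h$ denote the first $h$ observation–action pairs, and let $P_{M,h}$ be the law of $(\tau_{h-1},o_h)$. Write

$$
\mathrm D_\pi=\mathrm D(P_M^\pi,P_\star^\pi)=\mathrm D(P_{M,H},P_{\star,H}).
$$

**Nonnegative operators.** Using the supports and anchor masses of $E_M$, put $E_M^-(s,o)=\mathbf 1\{\Sigma_o=\{s\}\}/\alpha_s$. This matrix is nonnegative, has column sums at most $1/\alpha$, and satisfies $E_M^-E_M=I$.

For $h<j$, define a linear map $N_{h,j}$ on measures over $(\tau_{h-1},o_h)$ as follows. Apply $E_M^-$ to the last coordinate, to obtain a measure over $(\tau_{h-1},s_h)$. Then run $M$ and $\pi$, starting with a fresh $o_h$, until $o_j$ is emitted. Let $N_{H,H}=I$. These maps are nonnegative, have column sums at most $1/\alpha$, and satisfy

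$$
N_{h,j}P_{M,h}=P_{M,j},\qquad N_{h+1,H}N_{h,h+1}=N_{h,H}.
$$

Define the one-step errors

$$
e_0=\mathrm D^2(P_{M,1},P_{\star,1}),\qquad e_h=\mathrm D^2(N_{h,h+1}P_{\star,h},P_{\star,h+1})\quad(1\le h<H).
$$

We claim that

$$
\mathrm D_\pi^2\le\frac H\alpha\sum_{h=0}^{H-1}e_h\qquad\text{and}\qquad e_h\le\frac4\alpha\mathrm D_\pi^2 . \tag{5}
$$

For the first bound, apply the triangle inequality along the sequence

$$
P_{M,H},\quad N_{1,H}P_{\star,1},\quad N_{2,H}P_{\star,2},\quad\dots,\quad P_{\star,H}.
$$

By (2), the successive distances are at most $\sqrt{e_h/\alpha}$, for $h=0,\dots,H-1$. For the second bound, pass through $N_{h,h+1}P_{M,h}=P_{M,h+1}$ and use (2) to get $\sqrt{e_h}\le(\alpha^{-1/2}+1)\mathrm D_\pi$. For $h=0$ we have $e_0\le\mathrm D_\pi^2$ directly.

**Summing the errors.** For each index $k=(h,o,a,o')$, there is a vector $u_M^k\in[0,1/\alpha]^O$, not depending on $\pi$, such that

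$$
(N_{h,h+1}Q)(\tau_{h-1},o,a,o')=\pi(a\mid\tau_{h-1},o)\,\langle u_M^k,Q(\tau_{h-1},\cdot)\rangle .
$$

Write $q=P_{\star,h}(\tau_{h-1},\cdot)$ and define

$$
G_k^\pi(w)=\sum_{\tau_{h-1}}\pi(a\mid\tau_{h-1},o)\,\phi\big(\langle u_\star^k,q\rangle,\langle w,q\rangle\big)\le\|w\|_\infty .
$$

By (4), $e_h$ lies between $1/4$ and $2$ times $\sum_kG_k^\pi(u_M^k-u_\star^k)$, where the sum is over the indices at step $h$.

Work on $\mathcal E$, and put $w_t=u_{M_t}^k-u_\star^k$. Lemma 1 and (5) give $\sum_{i<t}G_k^{\pi_i}(w_t)\le32\beta/\alpha$. Lemma 2, with $d=O$, $b=1$ and $B=1/\alpha$, then yields

$$
\sum_tG_k^{\pi_t}(w_t)\le CO^3\beta\iota/\alpha .
$$

The error $e_0$ does not depend on the policy. Its value at $M_t$ is therefore at most $\min\{2,2\beta/(t-1)\}$, and these values sum to at most $C\beta\iota$. There are at most $HAO^2$ indices $k$, so (5) gives $\sum_t\mathrm D_t^2(M_t)\le C\Gamma_n$.

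**Regret.** On $\mathcal E$, the regret of episode $t$ is at most $v_\star^{\pi_t}-\hat v_t$. Apply (3) twice: once to $c$ with $P=P_{M_t}^{\pi_t}$, and once to $1-c$ with $P=P_\star^{\pi_t}$. Since $\hat v_t\le v^\star\le v_\star^{\pi_t}$, we obtain

$$
v_\star^{\pi_t}-\hat v_t\le2\sqrt{\min\{v^\star,1-v^\star\}}\;\mathrm D_t(M_t)+\mathrm D_t^2(M_t).
$$

Summing over $t$ and applying Cauchy–Schwarz completes the proof. ∎

## C Proof of the bounds for locally revealing sensors, Theorem 3

Define the cost-weighted law of the trajectory and the latent path by

$$
F_M^\pi(\tau,s)=c(\tau)P_M^\pi(\tau,s).
$$

Its total mass is $v_M^\pi$. The record of a probe is $(j,\tau,o',o'')$, where $\tau$ is the trajectory shown to $\pi$, and $o',o''$ are the real observations at steps $j$ and $j+1$. Let $\tilde P_M^\pi$ be its law.

### C.1 Probes recover the cost-weighted latent path

**Lemma 3.** *Let $F$ and $F'$ be nonnegative measures on latent paths, each of the form $\prod_{j<H}f_j(s_j,s_{j+1})$ with $f_j\ge0$. With subscripts denoting marginals,*

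$$
\|F-F'\|_1\le2\sum_{j<H}\|F_{j,j+1}-F'_{j,j+1}\|_1 .
$$

*Proof.* Both measures are multiples of Markov chains. Call their kernels $N_j$ and $N'_j$. Then

$$
\|F_{1:j+1}-F'_{1:j+1}\|_1\le\|F_{1:j}-F'_{1:j}\|_1+\sum_{s,s'}F'_j(s)\,|N_j(s'\mid s)-N'_j(s'\mid s)| .
$$

Add and subtract $F_j(s)N_j(s'\mid s)=F_{j,j+1}(s,s')$ in the last sum. This bounds it by

$$
\|F'_j-F_j\|_1+\|F_{j,j+1}-F'_{j,j+1}\|_1\le2\|F_{j,j+1}-F'_{j,j+1}\|_1 .
$$

The claim follows by induction, starting from the marginal on $(s_1,s_2)$. ∎

**Lemma 4.** *The probe of $\pi$ has expected cost at most $\Lambda^2v_\star^\pi$. Moreover, with $\tilde{\mathrm D}=\mathrm D(\tilde P_M^\pi,\tilde P_\star^\pi)$,*

$$
\|F_M^\pi-F_\star^\pi\|_1\le4H\Lambda^3\Big(\sqrt{v_\star^\pi}\,\tilde{\mathrm D}+\tilde{\mathrm D}^2\Big).
$$

*Proof.* At a probed step with state $s$, the real observation $o'$ and the surrogate $o$ have joint probability $E(o'\mid s)J(o\mid o')$. This equals $E(o\mid s)U_o(o',s)$ if $s\in\Sigma_o$. It is zero otherwise, because a surrogate's support contains that of the real observation.

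All later actions depend only on the surrogates. By Assumption 1, the cost incurred is $c(\tau)$. Let $F_{M,j,\tau}$ be the marginal of $F_M^\pi(\tau,\cdot)$ on $(s_j,s_{j+1})$, which is supported on $\Sigma_{o_j}\times\Sigma_{o_{j+1}}$. Then

$$
c(\tau)\,\tilde P_M^\pi(j,\tau,\cdot,\cdot)=\frac1{H-1}\,(U_{o_j}\otimes U_{o_{j+1}})\,F_{M,j,\tau}. \tag{6}
$$

Applying (1) to one coordinate at a time shows that this tensor product changes $\ell_1$-norms by a factor between $\Lambda^{-2}$ and $\Lambda^2$. Summing (6) with $M=M_\star$ gives the first claim.

For fixed $\tau$, the measure $F_M^\pi(\tau,\cdot)$ has the form required by Lemma 3. Hence

$$
\|F_M^\pi-F_\star^\pi\|_1\le2\sum_{j,\tau}\|F_{M,j,\tau}-F_{\star,j,\tau}\|_1\le2H\Lambda^2\sum c\,|\tilde P_M^\pi-\tilde P_\star^\pi| .
$$

Now use (3) with $P=\tilde P_\star^\pi$, together with the first claim. ∎

### C.2 A linear bound on underestimated costs

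Let $\theta_M\in[-\iota,0]^d$, where $d\le HS^2A$, list the logarithms of the entries of $T_0,\dots,T_{H-1}$. Let $\psi(\tau,s)\in\{0,1\}^d$ indicate the $H$ entries used by $(\tau,s)$, and put $w_M=\theta_\star-\theta_M$. All models share the same emission matrix, so

$$
F_M^\pi=F_\star^\pi\,e^{-\langle w_M,\psi\rangle}.
$$

Define

$$
\bar\psi^\pi=\sum F_\star^\pi\psi,\qquad G^\pi(w)=\phi\big(v_\star^\pi,\langle w,\bar\psi^\pi\rangle\big)\le H\|w\|_\infty .
$$

**Lemma 5.** *Let $\kappa_0=8H^2\Lambda^3\iota$. For every $M\in\mathcal M$ and every $\pi$,*

$$
v_\star^\pi-v_M^\pi\le\langle w_M,\bar\psi^\pi\rangle\qquad\text{and}\qquad G^\pi(w_M)\le4\kappa_0^2\,\mathrm D^2(\tilde P_M^\pi,\tilde P_\star^\pi).
$$

*Proof.* Write $u=\langle w_M,\psi\rangle$. The first claim is

$$
\sum F_\star^\pi(1-e^{-u})\le\sum F_\star^\pi u,
$$

which holds term by term.

For the second, note that $|u|\le H\iota$ and $|1-e^{-u}|\ge|u|/(1+|u|)$. By Lemma 4,

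$$
|\langle w_M,\bar\psi^\pi\rangle|\le(1+H\iota)\,\|F_M^\pi-F_\star^\pi\|_1\le\kappa_0\Big(\sqrt{v_\star^\pi}\,\tilde{\mathrm D}+\tilde{\mathrm D}^2\Big).
$$

If $\tilde{\mathrm D}^2<v_\star^\pi$, conclude using $\phi(p,x)\le x^2/p$. Otherwise use $\phi(p,x)\le|x|$. ∎

### C.3 Regret decomposition

Work on $\mathcal E$, and suppose that $p_t\ge p>0$ for all $t$. The record shows whether a probe was played, so

$$
\mathrm D_i^2(M)\ge p\,\mathrm D^2(\tilde P_M^{\pi_i},\tilde P_\star^{\pi_i}).
$$

Lemmas 1 and 5 give $\sum_{i<t}G^{\pi_i}(w_{M_t})\le8\kappa_0^2\beta/p$. Write $G_t=G^{\pi_t}(w_{M_t})$. Lemma 2, with $b=H$ and $B=\iota$, yields $\sum_tG_t\le C\Gamma'_n/p$.

Let $g_t=v_\star^{\pi_t}-\hat v_t$. By optimism and Lemma 5,

$$
0\le v_\star^{\pi_t}-v^\star\le g_t\le\langle w_{M_t},\bar\psi^{\pi_t}\rangle .
$$

Monotonicity of $\phi$ gives $g_t^2\le G_t(v_\star^{\pi_t}+g_t)\le G_t(v^\star+2g_t)$. Hence $g_t\le\sqrt{v^\star G_t}+2G_t$, and

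$$
\sum_tg_t\le C\sqrt{L_\star\Gamma'_n/p}+C\Gamma'_n/p . \tag{7}
$$

Taking $p=1$ and dividing by $n$ proves part 2.

For part 1, we may take $p=(1+L_\star)^{-1/3}$, since $\hat v_t\le v^\star$. By Lemma 4, the conditional regret of episode $t$ is at most

$$
g_t+p_t\Lambda^2(\hat v_t+g_t)\le2\Lambda^2g_t+\Lambda^2p_t\hat v_t .
$$

The first terms are summed by (7). For the second,

$$
\sum_tp_t\hat v_t\le\int_1^{1+L_\star}x^{-1/3}\,dx\le\tfrac32(1+L_\star)^{2/3}.\qquad∎
$$

## D Proof of the lower bounds, Theorem 4

All our problems have $X=\{\mathsf{run},\mathsf{ok},\mathsf{fail}\}$ and cost $\mathbf 1\{x_H=\mathsf{fail}\}$. An episode starts in $\mathsf{run}$. A *verdict* moves it permanently to $\mathsf{ok}$ or $\mathsf{fail}$ and sets the hidden pair to a fixed value.

**Row (a).** Take $H=2$ and two actions. One fails with probability $L/(4n)$, and the other with probability larger by $\Delta=\sqrt L/(8n)$. Consider the two ways of assigning these probabilities to the actions.

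The laws of the whole interaction have divergence at most $n\cdot8n\Delta^2/L=1/8$, and hence total variation at most $1/4$. The two regrets therefore sum to at least $3n\Delta/4$, so one is at least $\sqrt L/32$. Exchanging $\mathsf{ok}$ and $\mathsf{fail}$ gives the version for rewards.

In particular, regret $1/32$ can always be forced. In rows (b) to (d) it thus suffices to prove a bound of the form $(r-2)/2$, with $r$ within a factor $e^{O(\sqrt{\log n})}$ of the stated rate, because $\max\{(r-2)/2,\,1/32\}\ge r/128$.

### D.1 A lemma on locks

Let $\ell=\lceil\sqrt{\log n}\rceil$ and $K=\lceil n^{3/\ell}\rceil$. Let $\Xi=C_W^\ell$ for a sufficiently large $C_W$, and in particular $\Xi\ge14$. Both $K$ and $\Xi$ are $e^{O(\sqrt{\log n})}$.

Each action below contains a *digit* in $[K]$. The learner *enters* a key $k\in[K]^\ell$ by playing its digits over a designated block of $\ell$ steps. An episode contains at most $n$ such blocks.

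**Lemma 6.** *Fix a learner. Let $M_0$, $M_k$ and $M'_k$, for $k\in[K]^\ell$, be models such that, for every $k$:*

1. *$M_k$ and $M'_k$ can be coupled to agree until $k$ is entered;*
2. *the cost of every policy in $M'_k$ exceeds the optimal cost of $M_k$ by at least $\Delta\ge0$;*
3. *the laws of the $n$-episode interaction under $M_0$ and $M'_k$ satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P'_k)\le1/8$.*

*Then, for some $k$, the regret in $M_k$ over any set $I\subseteq[n]$ of episodes is at least $(|I|\Delta-1)/2$.*

*Proof.* There are at least $n^3$ keys, and at most $n^2$ are entered. So some $k$ is entered with $\mathbb P_0$-probability at most $1/4$. Let $t_k$ be the first episode in which it is entered. By the coupling and Pinsker's inequality,

$$
\mathbb P_k(t_k\le n)=\mathbb P'_k(t_k\le n)\le1/2 .
$$

The conditional regret of an episode is always nonnegative. On $\{t_k\ge t\}$, conditions 1 and 2 show that the conditional regret of episode $t$ is at least $\Delta-\mathbb P_k(t_k=t\mid\text{past})$. The regret over $I$ is thus at least

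$$
\sum_{t\in I}\big(\Delta\,\mathbb P_k(t_k\ge t)-\mathbb P_k(t_k=t)\big)\ge(|I|\Delta-1)/2 .\qquad∎
$$

We verify condition 3 using the chain rule and the bound $\mathrm{KL}(P\|Q)\le\sum(P-Q)^2/Q$.

### D.2 Sensors without anchors: rows (b) and (c)

Choose $z_0$ with $\alpha_{z_0}=0$. Let $p_+$ be the point mass at $z_0$, let $p_-$ be uniform on $Z\setminus\{z_0\}$, and let $p_0$ be uniform on $Z$. Every signal emitted by $z_0$ is also emitted by another state. Hence $Wp_+\le C_0Wp_-$ entrywise, for some $C_0\ge1$.

Let $b_y$ be the posterior of $z$ given $y$ under the prior $p_0$. For every law $p$ on $Z$,

$$
(Wp)(y)=|Z|\,\langle b_y,p\rangle\,(Wp_0)(y).
$$

**Construction.** Take $H=\ell+1$, $\varepsilon\le1/2$ and $\delta\le1/12$. A running episode is in one of three *modes*. At each step, its hidden pair $(z',z)$ is drawn afresh from the law of its mode:

$$
\text{background: }p_-\otimes p_0,\qquad\text{mode }+:\ p_+\otimes p_+,\qquad\text{mode }-:\ p_+\otimes p_- .
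$$

These laws have disjoint supports, so the state determines the mode. An action consists of a digit and a *report* $r\in\{b_y:y\in Y\}$. The model $M_k$ evolves as follows.

- The episode starts in the background with probability $1-\varepsilon$, and in mode $+$ otherwise.
- In the background, it continues with probability $1/2$ and fails with probability $\delta(1+\|r-e_z\|_2^2)\in[\delta,3\delta]$, where $e_z$ is the $z$th basis vector. Otherwise the verdict is $\mathsf{ok}$.
- In mode $\sigma\in\{+,-\}$, it continues with probability $\langle r,p_{-\sigma}\rangle$. Otherwise the verdict is $\mathsf{ok}$.
- On continuing from step $h$, mode $+$ becomes mode $-$ if the digit differs from $k_h$. Modes do not otherwise change.
- An episode that continues from step $\ell$ fails if its new mode is $-$. Otherwise the verdict is $\mathsf{ok}$.

The model $M'_k$ is the same, except that mode $+$ also fails in the last rule. The model $M_0$ starts in mode $-$ instead of mode $+$.

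Let $Q^\pi$ be the law of $\omega=(y'_h,y_h,a_h)_{h\le\ell}$ when $\pi$ is shown $\mathsf{run}$ together with independent background observations. Call $\omega$ *truthful* if $r_h=b_{y_h}$ for all $h$, and let $\lambda(\pi)=Q^\pi(\omega\text{ is not truthful})$.

**Costs.** The background penalty is the quadratic scoring rule. Given $y$, its mean exceeds that of the truthful report by $\delta\|r-b_y\|_2^2$. Step $h$ is reached with probability $2^{1-h}$, whatever the observations and reports.

A background episode therefore fails with probability at least $f+c_02^{-\ell}\delta\lambda(\pi)$. Here $f\le6\delta$ is its failure probability under truthful play, and $c_0>0$ depends only on $W$.

In $M_0$ or $M'_k$, an episode outside the background fails with probability

$$
\mathbb E_{Q^\pi}\prod_{h=1}^\ell\frac{(Wp_+)(y'_h)}{(Wp_-)(y'_h)}\,|Z|\,\langle b_{y_h},p_{\sigma_h}\rangle\langle r_h,p_{-\sigma_h}\rangle, \tag{8}
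$$

where the modes $\sigma_h$ are determined by the model and the digits. The product is at most $C_1^\ell$, where $C_1=C_0|Z|$.

For truthful $\omega$, the last two factors multiply to $\langle b_{y_h},p_+\rangle\langle b_{y_h},p_-\rangle$. **The product then does not depend on the modes.** Under truthful play, its mean is $\mu^\ell$, where

$$
\mu=\sum_y(Wp_+)(y)\langle b_y,p_-\rangle\in(0,1].
$$

The law of the observations under $Q^\pi$ does not depend on $\pi$, so (8) is always at least $\mu^\ell-C_1^\ell\lambda(\pi)$. Thus, in $M_0$ and in every $M'_k$,

$$
v^\pi\ge(1-\varepsilon)f+\varepsilon\mu^\ell+(\delta/\Xi-\varepsilon\Xi)\lambda(\pi), \tag{9}
$$

with equality for truthful policies. We take $\Xi$ large enough that also $\mu^\ell\ge1/\Xi$. In $M_k$, the truthful policy that enters $k$ has cost $(1-\varepsilon)f$.

**Information.** The outcome of an episode is a prefix $\omega_{1:j}$ and a verdict. Its probabilities under $M_0$ and $M'_k$ differ by at most $\varepsilon C_1^\ell Q^\pi(\omega_{1:j})$.

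- If the verdict is $\mathsf{ok}$, the background alone gives it probability at least $2^{-\ell-2}Q^\pi(\omega_{1:j})$.
- If the verdict is $\mathsf{fail}$, the two probabilities agree unless $j=\ell$ and $\omega$ is not truthful. In that case the background gives probability at least $2^{-\ell}\delta\,Q^\pi(\omega)$.

Summing over outcomes,

$$
\mathrm{KL}(P_{M_0}^\pi\|P_{M'_k}^\pi)\le\Xi\varepsilon^2\big(1+\lambda(\pi)/\delta\big). \tag{10}
$$

**Row (b).** Set

$$
L'=\min\{L,n^{3/4}\},\qquad\rho=(L')^{2/3},\qquad\delta=\frac{L'}{7n},\qquad\varepsilon=\frac{\rho}{n\Xi^3}.
$$

Then $\varepsilon\Xi\le\delta/(2\Xi)$. The models $M_0$ and $M_k$ have optimal cost at most $7\delta\le L/n$.

Let $\pi_t$ be the learner's policy in episode $t$. By (9), its regret in $M_0$ is at least $\frac{\delta}{2\Xi}\mathbb E_0\sum_t\lambda(\pi_t)$. If that regret is at least $\rho$, we are done. Otherwise, (10) gives

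$$
\mathrm{KL}(\mathbb P_0\|\mathbb P'_k)\le\Xi\varepsilon^2\Big(n+\frac{2\Xi\rho}{\delta^2}\Big)\le\Xi^{-5}+98\,\Xi^{-4}\le\frac18,
$$

where we used $\rho^2\le n$ and $\rho^3=49n^2\delta^2$. By (9), Lemma 6 applies with $\Delta=\varepsilon/\Xi$. The regret in some $M_k$ is at least $(\rho/\Xi^4-1)/2$.

**Row (c).** Remove the reports, and let every episode continue through step $\ell$. In $M_k$, the verdict is $\mathsf{ok}$ if the final mode is $+$, and $\mathsf{fail}$ otherwise. In $M_0$ and $M'_k$ it is always $\mathsf{fail}$. The optimal reward in $M_k$ is $\varepsilon$, and we may take $\Delta=\varepsilon$.

Under $M_0$ and $M'_k$, the probabilities of $\omega$ are at least $Q^\pi(\omega)/2$ and differ by at most $\varepsilon C_1^\ell Q^\pi(\omega)$. The divergence per episode is thus at most $\Xi\varepsilon^2$. With $\varepsilon=\min\{L,\sqrt n\}/(n\Xi)$, Lemma 6 gives regret at least $(\min\{L,\sqrt n\}/\Xi-1)/2$.

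### D.3 Sensors that are not locally revealing: rows (d) and (e)

Suppose first that $W$ is revealing but not locally revealing. Choose $y_0$ at which the local condition fails, and put $\Sigma=\Sigma_{y_0}$. Call a signal $y$ *inner* if $\Sigma_y\subseteq\Sigma$.

There is a nonzero vector $u$, supported on $\Sigma$, with $(Wu)(y)=0$ for all inner $y$. Since $W$ is revealing, $\Sigma\ne Z$. Let $u_+$ and $u_-$ be the positive and negative parts of $u$, and scale $u$ so that both have mass at most $1/2$. For inner $y$, put

$$
g(y)=(Wu_+)(y)=(Wu_-)(y).
$$

The row of $y_0$ is positive on $\Sigma$, so $\mu:=\sum_{y\text{ inner}}g(y)>0$.

**Construction.** We again use three modes, now with the sub-probability vectors

$$
\text{background: }u_+\otimes u_+,\qquad\text{mode }+:\ u_+\otimes u_-,\qquad\text{mode }-:\ u_-\otimes u_- .
$$

To *draw from* a mode, sample the hidden pair from its vector, with the missing mass spread uniformly over the *outside* pairs $Z^2\setminus\Sigma^2$. Outside pairs count as mode $-$. The state again determines the mode.

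An episode consists of up to $N=\lceil\mu^{-2\ell}\log n\rceil\le\Xi$ *attempts* of $\ell$ steps each, so $H=N\ell+1$. The model $M_k$ evolves as follows.

- An attempt starts with a draw from the background with probability $1-\varepsilon$, and from mode $+$ otherwise.
- Each later state in the attempt is drawn from the current mode. The exception is that a wrong digit in mode $+$ leads to a draw from mode $-$.
- Together with the last digit, the learner chooses to *commit* or to *discard*.
- On a commit, the verdict is $\mathsf{ok}$ if the state is in the background, or if it is in mode $+$ and the last digit is right. Otherwise the verdict is $\mathsf{fail}$.
- On a discard, a new independent attempt begins. After $N$ discards the verdict is $\mathsf{fail}$.

In $M'_k$, a commit in mode $+$ always fails. In $M_0$, attempts start from mode $-$ instead of mode $+$. Set $\varepsilon=n^{-1/2}\Xi^{-2}$.

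**One attempt.** Fix the digits and a possible observation sequence. Consider its probability jointly with the verdict that a commit would produce. There are two cases.

*All signals are inner.* Outside pairs cannot emit two inner signals. So, given the mode of the initial draw, the sequence has probability $\prod_hg(y'_h)g(y_h)$, whatever that mode and whatever the digits. The joint probabilities under $M_0$ and $M'_k$ therefore coincide, and a commit fails with conditional probability exactly $\varepsilon$.

*Some signal is not inner.* Every pair of signals that is not wholly inner can be emitted by an outside pair. Every inner pair in a possible sequence has $g(y')g(y)>0$. Consider the paths that start with a draw from the background and are outside exactly at the steps with a non-inner signal. They end in mode $-$, and each step contributes a factor bounded below by a constant depending only on $W$.

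Hence, in both $M_0$ and $M'_k$, the sequence together with $\mathsf{fail}$ has probability at least $1/\Xi$. These two probabilities differ by at most $\varepsilon$. The probabilities with $\mathsf{ok}$ coincide, since only the background contributes to them.

**Row (d).** In $M'_k$, every commit fails with conditional probability at least $\min\{\varepsilon,1/\Xi\}=\varepsilon$. Never committing costs $1$. So every policy has cost at least $\varepsilon$.

In $M_k$, consider the policy that always enters $k$ and commits on the first attempt in which all signals are inner. It fails only if there is no such attempt. This has probability $(1-\mu^{2\ell})^N\le1/n$. Thus $L_\star\le1$, and we may take $\Delta=\varepsilon-1/n$.

By the two cases above, the divergence per attempt is at most $|Y|^{2\ell}\Xi\varepsilon^2\le\Xi^2\varepsilon^2$. This would hold even if the verdict were shown after a discard. Therefore

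$$
\mathrm{KL}(\mathbb P_0\|\mathbb P'_k)\le nN\Xi^2\varepsilon^2\le1/\Xi\le1/8 .
$$

Lemma 6 gives regret at least $(\sqrt n/\Xi^2-2)/2$.

**Row (e).** If $W$ is not revealing, take $\Sigma=Z$ and $0\ne u\in\ker W$. The entries of $u$ sum to zero, so we can scale $u$ to make $u_+$ and $u_-$ probability vectors. Use the same construction with $N=1$ and $\varepsilon=1$.

All signals are inner, so $M_0$ and $M'_k$ are indistinguishable, while $M_k$ has optimal cost zero. Lemma 6 with $\Delta=1$ gives regret at least $(n-1)/2$. This also proves row (d) for such sensors. ∎

## E Proof of the classification, Theorem 1, and its corollaries

We use one external result, Theorem 4 of Liu et al. (2022). If the emission matrix has $S$th singular value at least $\sigma>0$, then with probability at least $1-\delta$ their algorithm has regret at most

$$
\operatorname{poly}\big(S,A,O,H,\sigma^{-1},\log(n/\delta)\big)\sqrt n .
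$$

As noted in their Section 2, this allows rewards that depend on the whole trajectory. We take $\delta=1/n$.

*Proof of Theorem 1.* The lower bounds are rows (a), (b), (d) and (e) of Theorem 4.

For the upper bounds, let $E=I\otimes W\otimes W$. Its supports are the products $\{x\}\times\Sigma_{y'}\times\Sigma_y$.

- If $W$ is $\alpha$-anchored, then $E$ is $\alpha^2$-anchored, and Theorem 2 applies.
- If $W$ is locally revealing with constant $\Lambda$ in (1), then $J$ and the matrices $U_o$ factorise over the two copies. So $E$ satisfies (1) with constant $\Lambda^2$, and Theorem 3 applies.
- If $W$ is revealing, then the least singular value of $E$ is the square of that of $W$, and the $\sqrt n$ bound applies.

In the second class, run whichever of the last two algorithms has the better bound for the given $L$. In the fourth class, use $R_n\le n$. ∎

*Proof of Corollary 1.* The upper bounds are Theorem 2, the $\sqrt n$ bound and the inequality $R_n\le n-L_\star$. The lower bounds are rows (a) and (c) of Theorem 4. ∎

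*Proof of Corollary 2.* Sufficiency is part 2 of Theorem 3.

For necessity, use the construction of Appendix D.3 with $2n$ episodes. Run the given learner for $n$ episodes, and then play the policy it returns for $n$ more. Apply Lemma 6 with $I$ the last $n$ episodes. The returned policy has expected suboptimality at least $(\Delta-1/n)/2\ge n^{-1/2-o(1)}$.

The problem has size $n^{o(1)}$ and $v^\star\le1/n$, so the claimed bound would be $n^{-1+o(1)}$. This is a contradiction for large $n$. ∎
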